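# The cost of tuning the penalty parameters of augmented Lagrangian based splitting methods for separable convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting versions of the augmented Lagrangian method often use several hand-tuned penalty parameters. This paper studies how many rounds of subproblem solves it costs to do without tuning. We assume that, for some unknown values of the $p$ parameters in $[1/\rho,\rho]$, the problem satisfies an error bound with constant $\kappa$ on a sufficiently large ball. With these values the residual can be halved every $O(\kappa)$ rounds. We prove that the worst-case cost of not knowing them is exponential in $p$ for every method, randomized or not, even when $\kappa=3$ and $\log\rho=O(p)$. If the primal-dual solution is unique, however, a new parallel splitting method reduces the residual by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon)+\kappa p\log^3(\kappa\rho))$ rounds. The additive term is optimal among deterministic methods up to logarithmic factors, when $p$ is at least of order $\log\kappa$ and $\rho$ is a sufficiently large polynomial in $\kappa p$. The lower bounds use problems of high dimension.

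## 1. Introduction

Our subject is the separable model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We assume that a Karush–Kuhn–Tucker (KKT) point exists. Both alternating and parallel decompositions of the augmented Lagrangian reduce (1.1) to subproblems

$$\min\big\{\theta_i(x_i)+\tfrac12\|A_ix_i-c\|_{H_i}^2\ \big|\ x_i\in\mathcal X_i\big\},\tag{1.2}$$

with a center $c$ and a penalty matrix $H_i$. A *round* consists of solving one such subproblem exactly for each block.

Han, Yuan and Zhang [8] solved these subproblems in parallel and obtained convergence for every positive definite penalty matrix by adding a convex combination step; see [3, 9, 10] for later developments. Their experiments use a diagonal matrix with one parameter for each group of constraints. In one restoration problem the tuned values are $10$ and $10^4$. A grid search over $p$ such parameters takes exponentially many trials. Can a method that is not told the good values be about as fast as one that is?

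The literature on penalty selection falls into two categories. The first computes good penalties from problem data, for quadratic problems [5] or under smoothness and strong convexity [6]. The second adapts them during the run, by residual balancing [11], spectral estimates [18], multi-parameter versions of such estimates [19], or online learning [17]. The guarantees for these rules concern convergence, sublinear rates or regret for surrogate losses. We know of no published comparison with the linear rate of the best penalties for general nonsmooth problems, nor of any limit on what adaptive rules can achieve.

In this paper we show that the answer depends on whether the KKT point is unique. Suppose that some unknown penalties in $[1/\rho,\rho]$ give an error bound with constant $\kappa$ on a sufficiently large ball (Definition 2.1). This constant measures the speed of the tuned parallel method (Proposition 2.1). Let $R_0$ be the initial residual and $\epsilon$ the target residual.

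1. **In general the cost is exponential.** There are problems with $\kappa=3$ and $\log\rho=O(p)$ on which the tuned method needs $O(p)$ rounds, while every untuned method needs $2^{p/2-O(\log p)}$ rounds in the worst case. For fixed $p$ the lower bound is $(\log\rho)^{(p-1)/2-o(1)}$. Both bounds allow randomization and unlimited computation (Theorem 5.1). A grid search gives the upper bound $O(\kappa\log(R_0/\epsilon)+\kappa(2\log_2\rho+1)^p)$ (Theorem 4.1).
2. **With a unique KKT point the cost is linear in $p$.** A parallel method that knows only $\rho$ needs $O(\kappa\log(R_0/\epsilon)+\kappa p\log^3(\kappa\rho))$ rounds (Theorem 4.2). The hidden constant is absolute, so the linear rate loses no factor depending on $m$, $p$, $\rho$ or the dimension.
3. **The product $\kappa p$ is necessary.** Even with a unique KKT point, deterministic methods need a number of rounds of order at least $\kappa p/\log\kappa$ to reach accuracy $1/\rho$. This holds when $p$ is at least of order $\log\kappa$ and $\rho$ exceeds a polynomial in $\kappa p$ (Theorem 5.2).

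Several ingredients come from earlier work. The basic iteration is Spingarn's [15]. Restarting under an error bound follows [1], and Lemma 4.1 is related to the smoothed gap bounds of [4]. Learning step sizes from cuts was proposed for smooth strongly convex minimization in [12], where the rate is within a dimension-dependent factor of the best. The method of [20] learns a matrix that multiplies the splitting residual when one term is smooth. Our potential function is that of Byrd and Nocedal [2]. The lower bounds hide a chain of constraints by resisting oracles and random rotations, as in [14, 16]. The new devices are a chain that can be crossed quickly only with a hidden penalty, and the use of separate penalties for the primal and dual variables.

Section 2 contains preliminaries. Section 3 states the methods and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

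## 2. Preliminaries

### 2.1. Some notation

The coordinates of $y=(y_1,\dots,y_m)\in\mathbb R^{ml}$ are partitioned into $p$ given *groups*, which may extend over several blocks. A *penalty* is a positive diagonal matrix $H=\operatorname{diag}(H_1,\dots,H_m)$ that is constant on each group. For $\rho\ge2$, let $\mathcal H_\rho$ be the set of penalties with entries in $[1/\rho,\rho]$.

Write $\|y\|_H^2=y^THy$. For a pair $M=(P,Q)$ of penalties and $w=(y,\mu)$, put

$$\|w\|_M^2=\|y\|_P^2+\|\mu\|_Q^2,\qquad [H]=(H,H^{-1}).$$

If $P,Q\in\mathcal H_\rho$, this norm is within a factor $\sqrt\rho$ of the Euclidean norm $\|\cdot\|$. We identify $M$ with its $2p$ parameters. Then $\|w\|_M^2=\langle M,\operatorname{sq}(w)\rangle$, where $\operatorname{sq}(w)\in\mathbb R_+^{2p}$ lists the squared norms of the groups of $y$ and of $\mu$.

### 2.2. Reformulation of the optimality conditions

Let $f_i(A_ix_i)=\theta_i(x_i)$ for $x_i\in\mathcal X_i$, and let $f_i=+\infty$ elsewhere. The function $f(y)=\sum_if_i(y_i)$ is closed, proper and convex. Let $V=\{z:\sum_iz_i=b\}$ and $L=V-V$, so that $L^\perp=\{(\lambda,\dots,\lambda)\}$. Define

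$$\mathcal G=\{(y,\mu):\mu\in\partial f(y)\},\qquad\mathcal U=V\times L^\perp.$$

The set of KKT points is $\mathcal U^*=\mathcal G\cap\mathcal U$. Let $\Pi_H$ be the projection onto $\mathcal U$ in the $[H]$-norm. The residuals of $w\in\mathcal G$ are

$$\operatorname{res}_H(w)=\|w-\Pi_Hw\|_{[H]},\qquad\operatorname{res}(w)=\operatorname{res}_I(w).$$

For $u=(z,\nu)\in\mathcal U$ with $\nu=(\lambda,\dots,\lambda)$, one parallel round computes

$$\begin{cases}
\tilde x_i=\arg\min_{x_i\in\mathcal X_i}\big\{\theta_i(x_i)-\lambda^TA_ix_i+\frac12\|A_ix_i+\sum_{j\ne i}z_j-b\|_{H_i}^2\big\},\\
y_i=A_i\tilde x_i,\qquad\mu_i=\lambda+H_i(z_i-y_i),\\
\tilde\lambda=\lambda-\big(\sum_jH_j^{-1}\big)^{-1}\big(\sum_jy_j-b\big),\qquad\tilde z_i=y_i-H_i^{-1}(\lambda-\tilde\lambda).
\end{cases}\tag{2.1}$$

We write $W_H(u)=(y,\mu)$, $S_H(u)=(\tilde z,\tilde\nu)$ and $e_H(u)=u-S_H(u)$. We also put $J_H(y,\mu)=(H^{-1}\mu,Hy)$.

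**Lemma 2.1.** *The map $W_H:\mathcal U\to\mathcal G$ is a bijection, and evaluating its inverse requires no subproblem. For $w=W_H(u)$,*

$$S_H(u)=\Pi_Hw,\qquad w-\Pi_Hw=J_He_H(u),\qquad\operatorname{res}_H(w)=\|e_H(u)\|_{[H]}.\tag{2.2}$$

*If $\Delta$ denotes the difference of the values at two points of $\mathcal U$, then*

$$\langle\Delta S_H,\Delta e_H\rangle_{[H]}=\langle\Delta y,\Delta\mu\rangle\ge0,\qquad\|\Delta w\|_{[H]}\le\|\Delta u\|_{[H]}\le\sqrt2\,\|\Delta w\|_{[H]}.\tag{2.3}$$

*In particular, $S_H$ and $e_H$ are nonexpansive in the $[H]$-norm, and $\mathcal U^*$ is the fixed point set of $S_H$.*

*Proof.* The spaces $L$ and $H^{-1}L^\perp$ are $H$-orthogonal complements. Hence $u\mapsto z+H^{-1}\nu$ maps $\mathcal U$ with the $[H]$-norm isometrically onto $\mathbb R^{ml}$ with the $H$-norm. The point $W_H(u)$ is the only point of $\mathcal G$ with $y+H^{-1}\mu=z+H^{-1}\nu$. This gives the bijection and the identity

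$$\|\Delta u\|_{[H]}^2=\|\Delta w\|_{[H]}^2+2\langle\Delta y,\Delta\mu\rangle.$$

Monotonicity of $\partial f$ and the Cauchy–Schwarz inequality yield the norm bounds.

By (2.1), $y-\tilde z=H^{-1}(\nu-\tilde\nu)$ and $\mu-\tilde\nu=H(z-\tilde z)$. This pair is $[H]$-orthogonal to $L\times L^\perp$, which proves (2.2). Substituting it into $\langle\Delta y,\Delta\mu\rangle$ gives the identity in (2.3). □

### 2.3. The error bound

Fix a starting point $w^0\in\mathcal G$ and put $R_0=\operatorname{res}(w^0)$.

**Definition 2.1.** Let $\kappa\ge1$ and $0<\Omega\le\infty$. The problem satisfies $\mathrm{EB}(H,\kappa,\Omega)$ if

$$\operatorname{dist}_{[H]}(w,\mathcal U^*)\le\kappa\operatorname{res}_H(w)\qquad\text{for all }w\in\mathcal G\text{ with }\|w-w^0\|\le\Omega.$$

Conditions of this type are the usual hypothesis for linear convergence; see, e.g., [7]. To relate $\kappa$ to speed, define a *trial* of length $K$ from $w\in\mathcal G$ by

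$$u^0=W_H^{-1}(w),\qquad u^{t+1}=\frac{u^0+(t+1)S_H(u^t)}{t+2},\qquad w^+=W_H(u^{K-1}).\tag{2.4}$$

It takes at most $K$ rounds.

**Proposition 2.1.** (i) *A trial satisfies*

$$\operatorname{res}_H(w^+)\le\frac3K\operatorname{dist}_{[H]}(w,\mathcal U^*),\qquad\|w^+-w\|_{[H]}\le K\operatorname{res}_H(w).$$

(ii) *Consider a scheme in which each iterate is a convex combination of earlier iterates and their images under $2S_H-I$. If it halves $\operatorname{dist}_{[H]}(\cdot,\mathcal U^*)$ within $\tau$ iterations from every start, then $\mathrm{EB}(H,4\tau,\infty)$ holds.*

*Proof.* For the Halpern iteration (2.4) of a nonexpansive map, Lieder [13] proved that the fixed point residual at $u^t$ is at most $2/(t+1)$ times the distance from $u^0$ to the fixed points. Nonexpansiveness and induction give $\|u^t-u^0\|_{[H]}\le t\|e_H(u^0)\|_{[H]}$. Lemma 2.1 now gives (i).

For (ii), the map $2S_H-I$ is nonexpansive by (2.3). The same induction gives

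$$\tfrac12\operatorname{dist}_{[H]}(u^0,\mathcal U^*)\le2\tau\|e_H(u^0)\|_{[H]},$$

and we apply Lemma 2.1 again. □

Part (ii) covers relaxed, averaged, anchored and restarted versions of (2.1). Thus a method that halves the residual every $O(\kappa)$ rounds matches the uniform linear rate of all of them.

## 3. The new methods

Both methods stop when their current point has $\operatorname{res}(w)\le\epsilon$. Neither uses $\kappa$.

The first is a grid search. There are $N=(2\lfloor\log_2\rho\rfloor+1)^p$ penalties in $\mathcal H_\rho$ whose entries are powers of two. List them so that consecutive penalties differ in one parameter, by a factor of two.

**Algorithm 3.1** (Grid search).

**Step 0.** Set $K=1$.

**Step 1.** Set $w=w^0$. For each listed $H$ in turn, repeat the trial (2.4), replacing $w$ by $w^+$ as long as $\operatorname{res}_H(w^+)\le\frac12\operatorname{res}_H(w)$.

**Step 2.** Double $K$ and go to Step 1.

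The second method is for problems with a unique KKT point. The squared error bound is then linear in the pair $[H]$. We therefore search the compact convex set

$$\mathcal M=\{(P,Q):P,Q\in\mathcal H_\rho,\ PQ\succeq I\},$$

which contains $[H]$ for every $H\in\mathcal H_\rho$. Given $M=(P,Q)\in\mathcal M$ and an integer $K\ge16$, put $\ell=\lceil\log_2(\rho K)\rceil$. We use the pair $M$ in two ways.

**Procedure A** (Two penalties). From $u=(z,\nu)\in\mathcal U$, compute $(z^t,\nu^t)=S_P^t(u)$ and $(\hat z^t,\hat\nu^t)=S_{Q^{-1}}^t(u)$ for $t=1,\dots,K$. Return

$$u^+=\frac1K\sum_{t=1}^K(z^t,\hat\nu^t),\qquad g=\frac1K\big(P^{-1}(\nu-\nu^K),\ Q^{-1}(z-\hat z^K)\big).$$

**Procedure B** (Their geometric mean). Let $H=(PQ^{-1})^{1/2}$. From $w\in\mathcal G$, compute

$$u^0=W_H^{-1}(w),\qquad u^{t+1}=\frac{u^0+KS_H(u^t)}{K+1},\qquad w'=W_H(u^{K\ell}).$$

Put $g=w-\Pi_Hw$ and $g'=w'-\Pi_Hw'$. The procedure returns $w'$, and it *stalls* if $\|g'\|_M>\frac12\|g\|_M$.

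A *cut* at $M$ is a vector $a=a^+-a^-$ with $a^\pm\in\mathbb R_+^{2p}$, $\langle M,a^+\rangle=1$ and $\langle M,a^-\rangle\le\frac14$. We update $M$ with the divergence

$$D(M',M)=\sum_{i=1}^{2p}\Big(\frac{M_i'}{M_i}-\ln\frac{M_i'}{M_i}-1\Big).$$

**Algorithm 3.2** (A self-tuning parallel splitting method).

**Step 0.** Set $w=w^0$, $K=16$ and $M=(\rho I,\rho I)$.

**Step 1.** Starting from $u_0=\Pi_Iw$, apply Procedure A successively to obtain $(u_j,g_j)$ for $j=1,\dots,5\ell$. If $\operatorname{res}(W_I(u_{5\ell}))\le2^{-\ell}\operatorname{res}(w)$, set $w=W_I(u_{5\ell})$ and repeat Step 1. Otherwise record a *rejection* and continue.

**Step 2.** Starting from a copy of $w$, apply Procedure B successively, at most $5\ell$ times. If an application with input $\bar w$ and output $w'$ stalls, set

$$a^+=\frac{\operatorname{sq}(w'-\bar w)}{\|w'-\bar w\|_M^2},\qquad a^-=\frac{\operatorname{sq}(g)+\operatorname{sq}(g')}{20\|g'\|_M^2},\tag{3.1}$$

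and go to Step 4.

**Step 3.** Let $\hat w$ be the last output of Step 2, and put $d_j=\|u_j-\hat w\|_M$. For the largest $j\ge1$ with $d_j>d_{j-1}/2$, if there is one, set

$$a^+=\frac{\operatorname{sq}(u_j-\hat w)}{d_j^2},\qquad a^-=\frac{K^2\operatorname{sq}(g_j)}{288\,d_j^2}.\tag{3.2}$$

**Step 4.** If $a=a^+-a^-$ has been defined and is a cut, replace $M$ by

$$M^+=\arg\min_{M'\in\mathcal M}D(M',\tilde M),\qquad\text{where }\ \frac1{\tilde M_i}=\frac1{M_i}+\frac{a_i}4.\tag{3.3}$$

If there have been more than $36p\ln\rho$ rejections with the current $K$, double $K$, update $\ell$, and reset $M=(\rho I,\rho I)$. Go to Step 1.

*Remark 3.1.* Every round has the form (2.1) with a penalty in $\mathcal H_\rho$. Thus all subproblems can be solved in parallel, and any closed-form solutions available for these penalties are retained. The projection in (3.3) separates into $p$ convex problems in two variables.

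## 4. Convergence analysis

Throughout this section $0<\epsilon<R_0$, and the constants in $O(\cdot)$ are absolute. We first analyze the grid search.

**Theorem 4.1.** *Suppose that $\mathrm{EB}(H^*,\kappa,\Omega)$ holds for some $H^*\in\mathcal H_\rho$, with $\Omega\ge48\kappa\rho2^{N/2}R_0$. Then Algorithm 3.1 stops within $O(\kappa\log(R_0/\epsilon)+\kappa N)$ rounds.*

*Proof.* Consider a pass of Step 1 with $K<24\kappa$. Moving to the next penalty multiplies $\operatorname{res}_H(w)$ by at most $\sqrt2$. After $s$ successful trials, therefore,

$$\operatorname{res}_H(w)\le2^{N/2-s}\sqrt\rho\,R_0.$$

Since $\log_2\rho\le N$, the pass contains $O(N+\log(R_0/\epsilon))$ trials. By Proposition 2.1(i), it stays in the ball $\|w-w^0\|\le2K\rho2^{N/2}R_0\le\Omega$.

Some listed $H$ is within a factor two of $H^*$ in every entry, and it satisfies $\mathrm{EB}(H,2\kappa,\Omega)$. For the first $K\ge12\kappa$, every trial with this $H$ succeeds, so the algorithm stops by that pass. Summing over the powers of two $K<24\kappa$ gives the bound. □

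For Algorithm 3.2, assume that $\mathcal U^*=\{u^*\}$ with $u^*=(y^*,\nu^*)$, and that $\mathrm{EB}(H^*,\kappa,\infty)$ holds for some $H^*\in\mathcal H_\rho$. Finite radii are treated in the proof of Theorem 4.2. Put $M^*=[H^*]$ and $\|\cdot\|_*=\|\cdot\|_{M^*}$. Call a cut *valid* if $\langle M^*,a\rangle\le\frac14$. The argument has three parts:

1) Split the error bound into a primal and a dual inequality, and apply them to Procedure A (Lemmas 4.1 and 4.2).
2) Show that, for large $K$, every rejection gives a valid cut (Lemma 4.3).
3) Bound the number of valid cuts (Lemma 4.4).

Define the nonnegative convex functions

$$\varphi(y)=f(y)-f(y^*)-\langle\nu^*,y-y^*\rangle,\qquad\psi(\mu)=f^*(\mu)-f^*(\nu^*)-\langle y^*,\mu-\nu^*\rangle,$$

where $f^*$ is the conjugate of $f$.

**Lemma 4.1.** *For $(z,\nu)\in\mathcal U$ and any $g=(r,s)$,*

$$\|(z,\nu)-u^*\|_*^2\le18\kappa\big(\varphi(z+r)+\psi(\nu+s)\big)+9\kappa^2\|g\|_*^2.$$

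*Proof.* Translating, subtracting a linear function and rescaling, we may assume $u^*=0$, $H^*=I$ and $V=L$. Let $y=z+r$ and $\alpha^2=2\kappa\varphi(y)+\kappa^2\|r\|^2$, which we may assume finite. Let $\hat y$ minimize

$$\varphi(\cdot)+\frac\kappa2\operatorname{dist}^2(\cdot,L)+\frac1{2\kappa}\|\cdot-y\|^2,$$

and let $\hat y_\perp$ be its component in $L^\perp$. Comparison with the value at $y$ gives

$$\kappa^2\|\hat y_\perp\|^2+\|\hat y-y\|^2\le\alpha^2.$$

By optimality, $\hat\mu=-\kappa\hat y_\perp+(y-\hat y)/\kappa$ belongs to $\partial\varphi(\hat y)$. Hence $\kappa\operatorname{res}(\hat y,\hat\mu)\le\alpha$, and the error bound gives $\|\hat y\|\le\alpha$. It follows that

$$\|z\|\le\|\hat y\|+\|y-\hat y\|+\|r\|\le3\alpha.$$

The graph of $\partial\psi$ is the transpose of that of $\partial\varphi$. The same argument with $L$ and $L^\perp$ exchanged therefore gives $\|\nu\|^2\le9(2\kappa\psi(\nu+s)+\kappa^2\|s\|^2)$. Adding the two squared bounds proves the lemma. □

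**Lemma 4.2.** *With $E=\|u-u^*\|_M$, Procedure A satisfies*

$$\|u^+-u^*\|_M\le\sqrt2E,\qquad\|g\|_M^2\le\frac{8E^2}{K^2},\qquad\|u^+-u^*\|_*^2\le\frac{18\kappa E^2}K+9\kappa^2\|g\|_*^2.$$

*Proof.* Write $g=(r,s)$. Let $u^t=S_P^t(u)$ and $(y^t,\mu^t)=W_P(u^{t-1})$. Since $P^{-1}\preceq Q$,

$$\|u^t-u^*\|_{[P]}\le\|u-u^*\|_{[P]}\le E.$$

Thus the mean $\bar z$ of the $z^t$ satisfies $\|\bar z-y^*\|_P\le E$, and $\|r\|_P\le2E/K$. By convexity and (2.3),

$$\sum_{t=1}^K\varphi(y^t)\le\sum_{t=1}^K\langle y^t-y^*,\mu^t-\nu^*\rangle=\sum_{t=1}^K\langle u^t-u^*,u^{t-1}-u^t\rangle_{[P]}\le\frac{E^2}2.$$

By (2.2), the mean of the $y^t$ is $\bar z+r$. Therefore $\varphi(\bar z+r)\le E^2/(2K)$.

For the second run we use $Q^{-1}\preceq P$. The mean $\bar\nu$ of the $\hat\nu^t$ satisfies, in the same way, $\|\bar\nu-\nu^*\|_Q\le E$ and $\psi(\bar\nu+s)\le E^2/(2K)$, while $\|s\|_Q\le2E/K$. Now apply Lemma 4.1. □

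**Lemma 4.3.** *If $K\ge2^{11}\kappa$, every rejection produces a valid cut.*

*Proof.* **Case 1: Procedure B stalls.** Let $\gamma=\|g\|_M$ and $\gamma'=\|g'\|_M>\gamma/2$. Since $HQH=P$, the map $J_H$ is an isometry of the $M$-norm. By (2.2), $\|e_H(u^0)\|_M=\gamma$ and $\|e_H(u^{K\ell})\|_M=\gamma'$. Since $I\preceq(PQ)^{1/2}\preceq\rho I$, we also have

$$\|\cdot\|_{[H]}\le\|\cdot\|_M\le\sqrt\rho\,\|\cdot\|_{[H]}.$$

The iteration of Procedure B contracts the $[H]$-norm by the factor $K/(K+1)$, and

$$u^t-u^0+Ke_H(u^t)=(K+1)(u^t-u^{t+1}).$$

At $t=K\ell$ this vector therefore has $M$-norm at most $\sqrt\rho\,2^{-\ell}K\gamma\le\gamma$. Using $W_H(u)-u=J_He_H(u)-e_H(u)$, we obtain

$$\|w'-\bar w\|_M\ge K\gamma'-\gamma-2\gamma-2\gamma'\ge(K-8)\gamma'\ge K\gamma'/2.$$

Thus (3.1) is defined, and it is a cut because $\gamma^2+\gamma'^2\le5\gamma'^2$. Uniqueness of the KKT point and the error bound give

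$$\|w'-\bar w\|_*^2\le2\kappa^2\big(\|g\|_*^2+\|g'\|_*^2\big).$$

As $8\kappa^2/K^2\le1/20$, we conclude that $\langle M^*,a\rangle\le0$.

**Case 2: there is no stall.** Put $R=\operatorname{res}(w)$, $\Lambda=2^\ell\ge\rho K$ and $\delta=R/(11\Lambda^2)$. The quantity $\|g\|_M$ starts at no more than $\rho R$ and is halved $5\ell$ times. The error bound gives

$$\max\{\|\hat w-u^*\|_*,\ \|\hat w-u^*\|_M\}\le\kappa\rho^3R/\Lambda^5\le\delta.$$

The rejection and the nonexpansiveness of $e_I$ imply $\|u_{5\ell}-u^*\|>R/\Lambda$. Hence $\|u_{5\ell}-u^*\|_M>11\delta$ and $d_{5\ell}>10\delta$. On the other hand, $\|u_0-u^*\|\le\|w-u^*\|\le\rho\kappa R$, so $d_0\le\Lambda^2R$.

Since $2^{-5\ell}d_0<10\delta$, the index $j$ in Step 3 exists. Its maximality gives $d_j\ge d_{5\ell}>10\delta$. Consequently,

$$\|u_{j-1}-u^*\|_M\le2d_j+\delta\le3d_j.$$

Lemma 4.2 now gives $\|g_j\|_M^2\le72d_j^2/K^2$, so (3.2) is a cut. It also gives

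$$\|u_j-\hat w\|_*^2\le\Big(\frac{324\kappa}K+\frac1{50}\Big)d_j^2+18\kappa^2\|g_j\|_*^2\le\frac{d_j^2}4+\frac{K^2}{288}\|g_j\|_*^2.$$

This is the validity of the cut. □

**Lemma 4.4.** *Starting from $M=(\rho I,\rho I)$, at most $36p\ln\rho$ consecutive updates (3.3) can use valid cuts.*

*Proof.* Put $t_i=M_ia_i$. A cut satisfies $t_i\ge-\frac14$, $\sum_it_i\ge\frac34$ and $\sum_it_i^2\le\frac{17}{16}$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, a valid cut gives

$$D(M^*,\tilde M)-D(M^*,M)=\frac{\langle M^*,a\rangle}4-\sum_i\ln\Big(1+\frac{t_i}4\Big)\le\frac1{16}-\frac3{16}+\frac{17}{256}<-\frac1{18}.$$

The optimality condition of (3.3), tested at $M^*\in\mathcal M$, gives

$$D(M^*,M^+)+D(M^+,\tilde M)\le D(M^*,\tilde M).$$

Finally, $D\ge0$, and initially $D(M^*,M)\le2p\ln\rho$ because $\prod_iM_i^*=1$. □

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Suppose that the KKT point is unique and that $\mathrm{EB}(H^*,\kappa,\Omega)$ holds for some $H^*\in\mathcal H_\rho$, with $\Omega\ge(\kappa\rho)^CR_0$. Then Algorithm 3.2 stops within*

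$$O\Big(\kappa\log\frac{R_0}\epsilon+\kappa p\log\rho\,\log^2(\kappa\rho)\Big)$$

*rounds.*

*Proof.* First let $\Omega=\infty$. By Lemmas 4.3 and 4.4, $K$ is never doubled once $K\ge2^{11}\kappa$. Thus $K<2^{12}\kappa$ throughout.

A successful Step 1 costs at most $11K\ell$ rounds and divides the residual by at least $2^\ell$. All successful steps therefore cost $O(\kappa\log(R_0/\epsilon)+\kappa\log(\kappa\rho))$ rounds. A rejection, including Steps 2–4, costs $O(K\ell^2)$ rounds. There are at most $36p\ln\rho+1$ rejections for each $K$. Summing over the powers of two gives the bound.

It remains to locate the points at which the error bound was used. Suppose that it holds at the current $w$, so that $\|w-u^*\|\le\rho\kappa R_0$. Lemma 4.2 gives $\|u_j-u^*\|_M\le2^{5\ell/2}\|u_0-u^*\|_M$. The iterates $u^t$ of Procedure B are no farther from $u^*$ than $u^0$ in the $[H]$-norm. The auxiliary point of Lemma 4.1 satisfies $\|\hat y\|\le\|y\|+\alpha$ and $\|\hat\mu\|\le2\alpha$ without any use of the error bound, and the same holds for its dual counterpart.

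All these points, and the next value of $w$, thus lie within $(\kappa\rho)^{O(1)}R_0$ of $u^*$, and hence of $w^0$. By induction the argument applies whenever $\Omega\ge(\kappa\rho)^CR_0$. □

## 5. Lower bounds

All problems in this section have $m=2$, $A_1=A_2=I$ and $b=0$. The two blocks share their groups, so $H_1=H_2$ and

$$2\operatorname{res}_H(w)^2=\|y_1+y_2\|_{H_1}^2+\|\mu_1-\mu_2\|_{H_1^{-1}}^2.\tag{5.1}$$

A *method* knows the dimension, the groups and $w^0=W_I(0)$. It learns about $\theta_i$ and $\mathcal X_i$ only through (1.2). In each round it calls block 1 and then block 2, with arbitrary centers and arbitrary penalties, not necessarily in $\mathcal H_\rho$. Each call may depend on all earlier answers, and computation is free. The model thus includes both parallel and alternating schemes.

The method must output a point $w\in\mathcal G$ of small residual. This is no real restriction, since one round turns a point of $\mathcal U$ near $\mathcal U^*$ into such a point.

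Given a method that uses $k-2$ rounds, we count the computation of $w^0$ as an additional first round. We also append a call to block 1 with penalty $I$ and center $y_1+\mu_1$, taken from the output. If the output lies in $\mathcal G$, this call returns $y_1$. It therefore suffices to control $k$ answers of block 1.

### 5.1. A chain with a hidden penalty

Fix integers $q,h,k\ge2$, and put

$$B=48qk^2,\qquad\Theta=qB^h,\qquad\eta=\frac1{k\Theta^2},\qquad\zeta=\frac\eta4.$$

Let $\Sigma$ be the set of $\sigma\in\mathbb Z^q$ with $\sum_i\sigma_i=0$ and $|\sigma_i|<h$. It contains the successive differences of every sequence $(0,t_1,\dots,t_{q-1},0)$ with $t_i\in\{0,\dots,h-1\}$. Thus $0\in\Sigma$ and $|\Sigma|\ge h^{q-1}$. On $\mathbb R^q$ define

$$\phi(\xi)=\min_{\tau\in\Sigma}\sum_iB^{\tau_i}\xi_i,\qquad\phi_\sigma(\xi)=\min_{\tau\in\Sigma\setminus\{\sigma\}}\sum_iB^{\tau_i}\xi_i.$$

These functions are concave, nondecreasing and $\Theta$-Lipschitz in the maximum norm, and they vanish at zero.

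The chain has variables $v=(\xi,r)$, divided into *levels* $(\xi^j,r^j)\in\mathbb R^q\times\mathbb R^q$ for $j=1,\dots,k$. The entries $\xi_i^j$ and $r_i^j$ always belong to the same group. Put

$$\pi_j=\sum_{t\le j}\langle\mathbf 1,r^t\rangle,\qquad s^j=r^j+\eta\pi_{j-1}\mathbf 1,\qquad T_j=\sum_{t\le j}\phi(s^t).$$

The constraints of level $j$ are

$$s^j\ge0,\qquad T_j+\frac1{6k}\phi^{(j)}(\xi^j)\ge1-\frac{j-1}{2k}.\tag{5.2}$$

The level is *closed* if $\phi^{(j)}=\phi$, and *open at $\sigma$* if $\phi^{(j)}=\phi_\sigma$.

These constraints define a polyhedron. The point $\xi=0$, $r=\mathbf 1$ satisfies them strictly. The point whose only nonzero part is $r^1=\mathbf 1/q$ is feasible and has norm at most one.

We have $\pi_j=(1-q\eta)\pi_{j-1}+\langle\mathbf 1,s^j\rangle$, $(1-q\eta)^k\ge\frac12$ and $\phi\le\langle\mathbf 1,\cdot\rangle$. Therefore

$$s^1,\dots,s^j\ge0\quad\Longrightarrow\quad\pi_j\ge T_j/2\ge0.\tag{5.3}$$

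The next lemma shows that a closed level hides all later levels under every penalty, and that few openings can be detected at once.

**Lemma 5.1.** *Let level $j$ be closed. In the variables of levels $1,\dots,j$, let $v$ be the projection of a center onto the constraints of these levels, in the norm of any penalty. Suppose that the level-$j$ entries of the center are at most $\zeta$ in absolute value.*

(i) *We have $T_j\ge\frac12$. Every extension of $v$ whose later entries are at most $\zeta$ in absolute value satisfies all later constraints, open or closed.*

(ii) *Suppose that $n$ of the levels $1,\dots,j$ are closed. For all but at most $(q+1)n$ values of $\sigma$, the projection is unchanged when these levels are opened at $\sigma$.*

*Proof.* (i) Let $(\bar\xi,\bar r)$ be level $j$ of the center, and suppose that $\phi(\xi^j)\ge2$. Replace $\xi^j$ by $\bar\xi$, and replace $r^j$ by

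$$\bar r+\max\{r^j-\bar r,\ \xi^j-\bar\xi\},$$

where the maximum is entrywise. The distance to the center does not increase, because $\xi_i^j$ and $r_i^j$ have the same weight.

The new $s^j$ is at least the old one. By (5.3), it is also at least $\xi^j-2\zeta\mathbf 1$. As $\Theta\zeta\le\frac14$, its $\phi$-value is at least $\frac32$, while $|\phi(\bar\xi)|\le\frac14$. So the new point is feasible. Uniqueness of the projection forces $\xi^j=\bar\xi$, a contradiction.

Thus $\phi(\xi^j)<2$, and (5.2) gives

$$T_j\ge1-\frac j{2k}+\frac1{6k}\ge\frac12.$$

For $t>j$, induction with (5.3) gives $\pi_{t-1}\ge\frac14$, and hence $s^t\ge(\eta/4-\zeta)\mathbf 1=0$. Since $T_t\ge T_j$ and $\phi^{(t)}(\xi^t)\ge-1$, the other constraint of level $t$ also holds.

(ii) Slater's condition holds, so $v$ satisfies the KKT conditions of the projection problem. For each closed level $t$, they involve one supergradient of $\phi$ at $\xi^t$. By Carathéodory's theorem, this is a convex combination of at most $q+1$ of the linear forms that attain the minimum. If $\sigma$ indexes none of them, then $\phi_\sigma$ has the same value at $\xi^t$ and admits the same supergradient. The KKT conditions then remain true after the opening. □

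Open levels, in contrast, are easily satisfied under the matching penalty.

**Lemma 5.2.** *Let each level $j$ be open at some $\sigma(j)$. Give its $i$th entries the penalty $B^{2\sigma(j)_i}$, and denote the resulting norm by $\|\cdot\|_*$. For every feasible $(\xi,r)$ we have*

$$T_k\le2\sqrt{qk}\,\|r\|_*,$$

*and there is a feasible point $(\xi',0)$ with $\|\xi'-\xi\|_*\le\|r\|_*$. Moreover, some feasible point has $*$-norm at most $1/(8\sqrt{qk})$.*

*Proof.* Bound $\phi(s^j)$ by the linear form indexed by $\sigma(j)$. Since $|\pi_j|\le\sqrt{qk}\,B^h\|r\|_*$, we obtain

$$T_k\le(1+k\eta\Theta B^h)\sqrt{qk}\,\|r\|_*\le2\sqrt{qk}\,\|r\|_*.$$

Let $\delta_i^j=B^{-\sigma(j)_i-1}$, so that $\|\delta\|_*=\sqrt{qk}/B$. Every $\tau\in\Sigma\setminus\{\sigma(j)\}$ has $\tau_i\ge\sigma(j)_i+1$ for some $i$. Hence

$$\phi_{\sigma(j)}(\xi^j+\alpha\delta^j)\ge\phi_{\sigma(j)}(\xi^j)+\alpha\qquad(\alpha\ge0).$$

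The points $(\xi+6kT_k\delta,0)$ and $(6k\delta,0)$ are therefore feasible. The choice of $B$ gives both norm bounds. □

### 5.2. Problems with many solutions

**Theorem 5.1.** *Let $p,h,k\ge2$ be integers with $10(p+1)k^2\le h^{p-1}$. Let $\rho\ge(48pk^2)^{2h}$ and $\Omega<\infty$. For every randomized method that uses at most $k-2$ rounds, there is a problem with $p$ groups and $\theta_1=\theta_2=0$ such that:*

(i) *$R_0\le1$, and $\mathrm{EB}(H^*,3,\Omega)$ holds for some $H^*\in\mathcal H_\rho$;*

(ii) *with probability at least $4/5$, the method fails to output a point $w\in\mathcal G$ with $\operatorname{res}(w)\le1/(6\sqrt{pk})$.*

*Proof.* **The problem.** Take $q=p$, and let each group of $\mathbb R^l$ be $\mathbb R^d\times\mathbb R^d$, with $d$ large. Write $x=(x^\xi,x^r)$ for the two parts of a vector. In each of the $2p$ copies of $\mathbb R^d$, choose independently a uniformly random orthonormal frame of $k$ vectors. The coordinates of $x$ along the $j$th frame vectors define $(\xi^j,r^j)$.

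Choose $\sigma\in\Sigma$ uniformly and independently. Let $\mathcal X_1$ consist of the vectors that satisfy (5.2), with all levels open at $\sigma$, and whose part in each group has norm at most $\bar R=(1+\rho)(\Omega+k)$. Let $\mathcal X_2=\{x:x^r=0\}$, and let $H^*$ equal $B^{2\sigma_i}$ on group $i$.

**Proof of (i).** The projection of zero onto $\mathcal X_1$ has norm at most one. By (5.1), $R_0\le1$.

Let $w\in\mathcal G$ with $\|w-w^0\|\le\Omega$. Then $\|y_1\|\le\Omega+1$, so the norm constraints are inactive. Lemma 5.2 gives a point $\bar x=(\bar x^\xi,0)$ that satisfies (5.2) and

$$\|\bar x^\xi-y_1^\xi\|_*\le\|y_1^r\|_*.$$

Its Euclidean norm is at most $(1+\rho)(\Omega+1)$, so $\bar x\in\mathcal X_1$.

Let $\mathcal K$ be the cone of vectors $x^r$ for which all $s^j\ge0$. Adding an element of $\mathcal K$ to $y_1^r$ preserves (5.2). Since $\mu_1$ is normal to $\mathcal X_1$ at $y_1$, the functional $\langle\mu_1^r,\cdot\rangle$ is nonpositive on $\mathcal K$. Every $x\in\mathcal X_1$ has $x^r\in\mathcal K$. Hence $\lambda=(0,\mu_1^r)$ is normal to $\mathcal X_1$ at $\bar x$. It is also normal to $\mathcal X_2$, so $(\bar x,-\bar x,\lambda,\lambda)$ is a KKT point.

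We have $y_2^r=0$ and $\mu_2^\xi=0$. With all norms weighted according to $[H^*]$, the squared distance from $w$ to this KKT point is at most

$$4\|y_1^r\|^2+2\|y_1^\xi+y_2^\xi\|^2+\|\mu_1^\xi\|^2+\|\mu_1^r-\mu_2^r\|^2\le8\operatorname{res}_{H^*}(w)^2.$$

**Proof of (ii).** Fix the random seed of the method. Consider a simulated run in which the $j$th call to block 1 is answered by the projection $x^{(j)}$ onto the set defined by the norm constraints and the *closed* levels $1,\dots,j$. This run is independent of $\sigma$. Its $j$th center $c$ depends only on the frame vectors of levels below $j$, and $x^{(j)}$ depends only on those of levels up to $j$.

Let $c_i^\perp$ be the part of $c$ in group $i$ that is orthogonal to the frame vectors of levels below $j$. Consider the following events, for all $j\le k$:

- (a) the level-$j$ coordinates of $c$ in each group $i$ are at most $\zeta\|c_i^\perp\|/(2\bar R)$ in absolute value;
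- (b) the coordinates of $x^{(j)}$ at levels above $j$ are at most $\zeta$ in absolute value.

Given the earlier frame vectors, a later one is uniform on a sphere in a space of dimension at least $d-k$. Its inner product with a fixed unit vector has second moment at most $1/(d-k)$. By Chebyshev's inequality and a union bound, all these events hold with probability at least $9/10$ once $d$ is large. The required $d$ does not depend on the method. Assume that they hold.

Let $\beta_i$ be the penalties of the $j$th call, and let $\omega_i\ge0$ be multipliers of the squared norm constraints. These exist by Slater's condition. Then $x^{(j)}$ is the projection onto the constraints (5.2) of levels $1,\dots,j$ alone, with penalties $\beta_i+\omega_i$ and center

$$\bar c_i=\frac{\beta_i}{\beta_i+\omega_i}\,c_i.$$

In particular, $\bar c$ and $x^{(j)}$ agree orthogonally to the frame vectors of levels up to $j$. By (a),

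$$\|\bar c_i^\perp\|^2\le\bar R^2+2\Big(\frac\zeta{2\bar R}\Big)^2\|\bar c_i^\perp\|^2.$$

Thus $\|\bar c_i^\perp\|\le2\bar R$, and the level-$j$ coordinates of $\bar c$ are at most $\zeta$ in absolute value. So Lemma 5.1 applies.

By part (ii) of that lemma, all $k$ projections are unchanged by opening their levels at $\sigma$, except for at most $(p+1)k^2$ values of $\sigma$. For the remaining values, the same $\omega_i$ certify optimality with the norm constraints. By part (i) and event (b), $x^{(j)}$ also satisfies all later constraints. It is therefore the projection onto $\mathcal X_1$.

The exceptional set is independent of $\sigma$ and contains at most a tenth of $\Sigma$. Hence the true and simulated runs coincide with probability at least $4/5$. In that case (5.3) gives $\pi_k\ge\frac14$ for the last answer. An output $w\in\mathcal G$ then has $\|y_1^r\|\ge1/(4\sqrt{pk})$, and (5.1) gives $\operatorname{res}(w)>1/(6\sqrt{pk})$. Averaging over the seed and then fixing $\sigma$ and the frames proves (ii). □

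*Remark 5.1.* With $h=2$ we may take $\rho=16^{p+2}$ and $k=\lfloor(2^{p-1}/(10p+10))^{1/2}\rfloor$. For large $\Omega$, trials with $H^*$ reach the required accuracy in $O(p)$ rounds by Proposition 2.1. For fixed $p$ and $\rho\to\infty$, we may take $h$ of order $\log\rho/\log\log\rho$, which gives $k=(\log\rho)^{(p-1)/2-o(1)}$. Since $\Omega$ is arbitrary, these bounds apply to the class of problems in Theorem 4.1.

### 5.3. Problems with a unique solution

We now make the solution unique by adding a quadratic objective. This objective reveals the hidden penalty, so we place it at the end of a sequence of copies of the variables.

**Theorem 5.2.** *Let $n\ge1$ be an integer, and let $q$ be the least integer at least $2$ with $2^{q-1}>(q+1)n^2$. Let $p\ge2q$, $k=n\lfloor p/q\rfloor$ and $\rho\ge(48qk^2)^4$. For every deterministic method that uses at most $k-2$ rounds, there is a convex quadratic program with $p$ groups such that:*

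(i) *the KKT point is unique, $R_0\le1$, and $\mathrm{EB}(H^*,24n,\infty)$ holds for some $H^*\in\mathcal H_\rho$;*

(ii) *the method fails to output a point $w\in\mathcal G$ with $\operatorname{res}(w)\le1/\rho$.*

With $\kappa=24n$, the number $k$ is of order $\kappa p/\log\kappa$.

*Proof.* **The problem.** Take $h=2$. Divide the levels into *stages* of $n$ consecutive levels, and give each stage its own $q$ groups. All levels of a stage will be open at the same $\sigma$. Let $H^*$ be the penalty of Lemma 5.2, with value one on unused groups. Let $\mathcal C$ be the polyhedron (5.2).

On copies $v_0,\dots,v_{2n}$ of the chain variables, define the blocks by

$$\begin{aligned}
&\text{block 1:}&&\theta_1=0,&&v_0\in\mathcal C,\quad v_{2t-1}=v_{2t}\quad(1\le t\le n);\\
&\text{block 2:}&&\theta_2=\tfrac12\|v_{2n}\|_*^2,&&v_{2t}=v_{2t+1}\quad(0\le t<n).
\end{aligned}$$

All copies of a coordinate belong to the same group. Embed this space in $\mathbb R^l$ by a group-preserving linear isometry $U$, allowing $2k$ extra dimensions in each group. Block 1 is restricted to the range of $U$, and block 2 depends only on $U^Tx_2$. As before, $R_0\le1$.

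**Proof of (i).** Rescale so that $H^*=I$, and let $v^*$ be the projection of zero onto $\mathcal C$. On the orthogonal complement of the range of $U$, every $w\in\mathcal G$ has $y_1=0$ and $\mu_2=0$. The norm of this part is $\sqrt2$ times its residual.

On the range, write $y_1=(v_t)$ and $y_2=(-v_t')$, with subgradients $(\lambda_t)$ and $(\lambda_t')$. Then $\lambda_0$ is normal to $\mathcal C$ at $v_0$, and

$$\lambda_{2t}=-\lambda_{2t-1},\qquad\lambda'_{2t+1}=-\lambda'_{2t},\qquad\lambda'_{2n}=-v'_{2n}.$$

One KKT point is given by $v_t=v_t'=v^*$ and $\lambda_t=\lambda_t'=(-1)^{t+1}v^*$. By (5.1),

$$\Delta:=\sum_t\big(\|v_t-v_t'\|+\|\lambda_t-\lambda_t'\|\big)\le2\sqrt{2n+1}\,\operatorname{res}_{H^*}(w).$$

Telescoping shows that $v_t$ and $v_t'$ are within $\Delta$ of $v_0$, that $(-1)^t\lambda_t$ and $(-1)^t\lambda_t'$ are within $\Delta$ of $\lambda_0$, and that $\|v_0+\lambda_0\|\le\Delta$.

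The point $v_0$ is the projection of $v_0+\lambda_0$ onto $\mathcal C$. Both this projection and the identity minus it are nonexpansive. Thus $\|v_0-v^*\|\le\Delta$ and $\|\lambda_0+v^*\|\le\Delta$. Each of the $4(2n+1)$ vectors is therefore within $2\Delta$ of its KKT value. The distance to this KKT point is at most

$$8(2n+1)\operatorname{res}_{H^*}(w)\le24n\operatorname{res}_{H^*}(w),$$

which proves both uniqueness and the error bound.

**Proof of (ii).** We construct $U$ and the openings while the method runs. Number the calls $1,\dots,2k-1$, so that odd calls go to block 1. Level $j$ of copy $t$ is *released* at call $2j-1+t$. After seeing the center of that call, we choose the corresponding columns of $U$ within their groups, orthogonal to all earlier columns and all centers so far. Any remaining columns are chosen in the same way at the end. Every center thus vanishes on the coordinates not released before its call.

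At call $2j-1$, compute $v_0$ using levels $1,\dots,j$, with earlier stages open and the current stage closed, and extend it by zero. By Lemma 5.1(ii), the $n$ such calls of a stage exclude at most $(q+1)n^2<|\Sigma|$ values of $\sigma$. After the last of them, open the stage at a value that was not excluded. By both parts of Lemma 5.1, every $v_0$ returned is the correct projection onto the final $\mathcal C$.

For two coordinates joined by an equality, the answer is the mean of their center values. Their release times are consecutive, and the later one belongs to a call of the block that joins them. So either both are released by the current call, or the answer on them is zero.

Level $j$ of the last copy has a zero center until round $j+n$. By then its stage has been opened and its entries of $H^*$ are fixed. Thus every answer can be given from the data already chosen, and it is correct for the final problem.

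The last answer has $T_k\ge\frac12$. Lemma 5.2 gives $\|v_0\|_*\ge1/(4\sqrt{qk})$ and $\|v^*\|_*\le1/(8\sqrt{qk})$. The entries of $H^*$ lie in $[B^{-2},B^2]$. By (i), an output $w\in\mathcal G$ therefore satisfies

$$\operatorname{res}(w)\ge\frac{\operatorname{res}_{H^*}(w)}B\ge\frac1{192\,nB\sqrt{qk}}\ge B^{-3}>\frac1\rho.\qquad□$$

## 6. Conclusions

Under an error bound on a large ball, the existence of good penalty parameters does not imply that any adaptive rule can exploit them efficiently. The worst-case cost is exponential in their number, even with randomization. When the KKT point is unique, a parallel splitting method attains the tuned linear rate up to an absolute constant, at an additive cost of $\kappa p$ times logarithmic factors. In the range of Theorem 5.2, no deterministic method can improve this cost by more than logarithmic factors.

These results concern worst-case numbers of rounds. The constants have not been optimized, and we make no claim about numerical performance. Three questions remain open:

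- the exact exponent of $\log\rho$ in the general case, which lies between $(p-1)/2$ and $p$;
- whether randomization helps when the KKT point is unique;
- the cost when only the primal solution, or only the multiplier, is unique.
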